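# Conditions for exponential convergence of the SMD algorithm in lattice QCD without infrared regulator

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The stochastic molecular dynamics (SMD) algorithm [1] can be run with an accept-reject step [2], which makes it exact, or without one. Lüscher [3] proved that both versions converge exponentially to a unique stationary state under two hypotheses: the step size $\epsilon$ is small, and the Dirac operator is invertible for all gauge fields. The second hypothesis excludes light Wilson quarks unless an infrared regulator is added. Zero modes are a real difficulty, because the quark force diverges there and because they can split the field space into sectors separated by infinite action barriers [4,5].

This note establishes exponential convergence in the presence of zero modes, on finite lattices and for every step size and friction parameter. Assuming the gauge action and the Dirac operator $D$ to be analytic in the link variables, with $\det D$ not identically zero, the results are as follows.

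(a) With the accept-reject step, convergence is exponential for every splitting integrator that does not evaluate the quark force at the initial and final times of the trajectory (Theorem 3.1). This covers Wilson quarks of any mass, with or without clover term.

(b) Without the accept-reject step, convergence is exponential if the quark force is integrated by one leapfrog step per cycle and $D$ is invertible at one point, at least, of each coset of each maximal torus (Theorem 3.2). The latter condition is verified for unimproved Wilson quarks, at all bare masses $m_0$ for gauge group U($N$), and at $m_0\geq-0.4$ for SU(3) on lattices with even sides.

If there are no zero modes, the same arguments remove the step-size restriction of ref. [3] for all splitting integrators and smooth actions (Theorem 3.3).

The closest other results concern non-singular actions. They include the geometric convergence of HMC on compact manifolds [6] and bounds for discretized kinetic Langevin dynamics on Lie groups [7] and in flat space [8]. Topological arguments [9] and analyticity [10] have been used before to prove irreducibility of algorithms of the HMC type in flat space, and both ideas reappear below. The use of Harris' theorem, and the reduction to the pure gauge evolution by making the pseudo-fermion field small, are taken from ref. [3].

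## 2. SMD algorithm

### 2.1 Fields and action

The gauge group is SU($N$) or U($N$). Gauge fields $U$ form a compact connected group $\mathcal G$ of block-diagonal unitary matrices, with one block per link. The momenta $\pi$ belong to its Lie algebra $\mathfrak g$, which carries the usual invariant scalar product and norm $|\cdot|$. Gradients are defined by $(X,\partial f(U))=\frac{\mathrm d}{\mathrm dt}f(\mathrm e^{tX}U)|_{t=0}$.

The quarks are represented by a pseudo-fermion field $\phi\in\mathbb C^d$ with action

$$S_{\rm pf}(U,\phi)=|\chi|^2,\qquad \chi=D(U)^{-1}\phi. \tag{2.1}$$

The $d\times d$ matrix $D$ and the gauge action $S_{\rm G}$ are smooth functions on $\mathcal G$. Several quark doublets correspond to a block-diagonal $D$. Let

$$w(U)=|\det D(U)|^2,\qquad \mathcal Z=\{U\mid w(U)=0\}, \tag{2.2}$$

and let $\mathcal X$ be the set of states $s=(\pi,U,\phi)$ with $U\notin\mathcal Z$. The distribution to be simulated is

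$$\mu_*(\mathrm ds)\propto \mathrm e^{-H(s)}\,\mathrm d\pi\,\mathrm dU\,\mathrm d\phi,\qquad H=E+S_{\rm G},\qquad E=\tfrac12|\pi|^2+|\chi|^2. \tag{2.3}$$

Its gauge-field marginal is proportional to $w\,\mathrm e^{-S_{\rm G}}$.

Throughout, $C$ and $c$ denote positive constants whose values may change from line to line. They can depend on the lattice, the action and the parameters of the algorithm. Cramer's rule gives $\|D^{-1}\|\leq Cw^{-1/2}$, and differentiation of eq. (2.1) then yields

$$|\partial S_{\rm pf}(U,\phi)|\leq C|\phi|^2w(U)^{-3/2}. \tag{2.4}$$

### 2.2 Update cycle

A cycle starts with the rotation

$$\pi\to c_1\pi+c_2\upsilon,\qquad \phi\to c_1\phi+c_2D(U)\eta, \tag{2.5}$$

where $c_1=\mathrm e^{-\gamma\epsilon}$, $c_2=(1-c_1^2)^{1/2}$ and $\gamma,\epsilon>0$. The fields $\upsilon,\eta$ are drawn anew in each cycle, with density proportional to $\exp(-\frac12|\upsilon|^2-|\eta|^2)$. On $\mathcal X$, the second rule amounts to $\chi\to c_1\chi+c_2\eta$.

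The rotated fields are then evolved at fixed $\phi$ by a splitting integrator

$$I=I_{\pi,m}I_{U,m}I_{\pi,m-1}\cdots I_{U,1}I_{\pi,0}, \tag{2.6}$$

$$I_{U,k}:\ U\to \mathrm e^{a_k\pi}U,\qquad I_{\pi,k}:\ \pi\to\pi-b_k\,\partial S_{\rm G}-\tilde b_k\,\partial S_{\rm pf}. \tag{2.7}$$

The coefficients may be negative or zero, so that higher-order and nested schemes are included. They are subject to

$$a_k=a_{m+1-k},\qquad b_k=b_{m-k},\qquad \tilde b_k=\tilde b_{m-k},\qquad t_m=\epsilon, \tag{2.8}$$

where $t_k=a_1+\ldots+a_k$ and $t_0=0$. The resulting fields are denoted by $\tilde\pi,\tilde U$.

In the exact algorithm, the proposal is accepted with probability $\min\{1,\mathrm e^{-\Delta H}\}$, $\Delta H$ being the change of $H$ under $I$. It is always rejected if $\tilde U\in\mathcal Z$ or if the quark force is required at a field in $\mathcal Z$. After a rejection, the rotated fields are kept and the sign of the momentum is reversed.

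### 2.3 Classes of integrators

An integrator is called *open* if $\tilde b_k=0$ whenever $t_k=0$. By symmetry, the quark force is then not needed at time $\epsilon$ either. Examples are the position-first leapfrog, its powers, and the position version of the 4th order Forest–Ruth scheme (see ref. [11]). Position-first integrators have been tested in lattice QCD [12], and it is known that the order of the updates can matter far from equilibrium [13].

An integrator is said to be of *leapfrog type* if the set of indices with $\tilde b_k\neq0$ is either $\{m/2\}$ (*midpoint form*) or $\{0,m\}$ (*endpoint form*). The gauge force may be integrated with any number of substeps. The midpoint form is open, while the endpoint form includes the ordinary momentum-first leapfrog.

## 3. Transition probabilities

### 3.1 Preliminaries

Let $T(s,\cdot)$ and $\hat T(s,\cdot)$ be the distributions after one cycle with and without the accept-reject step, respectively. The state space is $\mathcal X$, with one exception. In the case of $\hat T$ with an integrator in midpoint form, $D^{-1}$ is not needed at the ends of the trajectory and states with $U\in\mathcal Z$ are admitted too.

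The distribution $\mu_*$ is stationary for $T$. Indeed, the rotation preserves the Gaussian distribution of $\pi,\chi$ at fixed $U$. Moreover, by eq. (2.8), $I$ followed by a momentum flip is a volume-preserving involution of the open subset of $\mathcal X$ on which proposals are not automatically rejected. The usual Metropolis argument thus applies.

### 3.2 Statement of the results

Distances between probability measures are taken in the total variation norm. In all three theorems, $\epsilon>0$ and $\gamma>0$ are arbitrary.

**Theorem 3.1:** *Let $S_{\rm G}$ and $D$ be real analytic, let $\det D$ not vanish identically, and let the integrator be open. Then $\mu_*$ is the only stationary distribution of $T$, and there is $\rho<1$ such that*

$$\|T^n(s,\cdot)-\mu_*\|\leq C\{1+E(s)\}\rho^n\quad\text{for all } s\in\mathcal X,\ n\geq0. \tag{3.1}$$

If $\pi$ and $\chi$ are initially drawn from their Gaussian distributions, the convergence is therefore uniform in the initial gauge field, however close to $\mathcal Z$ it is.

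A maximal torus $\mathcal T$ of $\mathcal G$ is obtained by choosing an orthonormal colour basis on each link and collecting all gauge fields that are diagonal in these bases. $D$ is said to satisfy the *torus condition* if no coset $\mathcal TU$ of any maximal torus is entirely contained in $\mathcal Z$.

**Theorem 3.2:** *Let $S_{\rm G}$ and $D$ be real analytic, let $D$ satisfy the torus condition, and let the integrator be of leapfrog type. Then the process $\hat T$ is almost surely well defined from every initial state and has a unique stationary distribution $\hat\mu_*$. There is $\rho<1$ such that*

$$\|\hat T^n(s,\cdot)-\hat\mu_*\|\leq C\{1+L(s)\}\rho^n \tag{3.2}$$

*for all states $s$ and $n\geq0$, where $L$ is the function (4.9).*

**Theorem 3.3:** *Let $S_{\rm G}$ and $D$ be smooth and let $\mathcal Z$ be empty. Then the conclusions of Theorems 3.1 and 3.2 hold for every integrator (2.6)–(2.8).*

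### 3.3 Harris' theorem

The proofs rely on Theorem 1.2 of ref. [14]. Suppose a transition probability $Q$ and a finite measurable function $L\geq0$ satisfy

$$\int Q(s,\mathrm ds')L(s')\leq rL(s)+K,\qquad 0<r<1. \tag{3.3}$$

Suppose also that, for some $R>2K/(1-r)$, some $j\geq1$ and some probability measure $\nu$,

$$Q^j(s,\cdot)\geq c\,\nu\quad\text{whenever } L(s)\leq R. \tag{3.4}$$

Then $Q$ has a unique stationary distribution, whose distance from $Q^n(s,\cdot)$ is at most $C\{1+L(s)\}\rho^n$ with $\rho<1$.

Reference [14] treats $j=1$. In general, $Q^j$ satisfies (3.3) with the same ratio $K/(1-r)$, so that the theorem applies to $Q^j$. By uniqueness, its stationary distribution is preserved by $Q$, and the distance from that distribution does not increase in the intermediate steps.

## 4. Convergence analysis: Boundedness

### 4.1 Algorithm with accept-reject step

In this case no bound on the force is needed. The mean value of $E$ after the rotation is $c_1^2E(s)+c_2^2(\frac12\dim\mathfrak g+d)$. Given the rotated fields, the rest of the cycle changes $H$ on average by

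$$\Delta H\min\{1,\mathrm e^{-\Delta H}\}\leq1, \tag{4.1}$$

or by zero if the proposal is automatically rejected. Since $H-E=S_{\rm G}$ is bounded,

$$\int T(s,\mathrm ds')E(s')\leq c_1^2E(s)+C. \tag{4.2}$$

### 4.2 Probability of near-zero modes

Without the accept-reject step, a close approach to $\mathcal Z$ can produce a very large momentum. It must be excluded that this leads to still closer approaches. At large momenta, the noise $\upsilon$ may spread the next gauge field only along a coset of a maximal torus, which is why the torus condition appears.

Let $\Phi(\pi,U)$ be the gauge field obtained from $\pi,U$ by a fixed sequence of steps (2.7) without quark force. It has the form

$$\Phi(\pi,U)=\mathrm e^{a_l(\pi+f_l)}\cdots\mathrm e^{a_1(\pi+f_1)}U, \tag{4.3}$$

where the accumulated gauge forces $f_k=f_k(\pi,U)$ are smooth and uniformly bounded.

**Lemma 4.1:** *Let $S_{\rm G}$ and $D$ be real analytic, let the torus condition hold and let $t=a_1+\ldots+a_l\neq0$. Then there is $\alpha>0$ such that*

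$$\mathrm{Prob}\{w(\Phi(p+c_2\upsilon,U))\leq u\}\leq Cu^\alpha \tag{4.4}$$

*for all $p\in\mathfrak g$, $U\in\mathcal G$ and $u>0$.*

Proof: Set $F_{p,U}(v)=w(\Phi(p+v,U))$. The argument has three steps.

*(i) Uniform analyticity.* For anti-hermitian $X$ and any complex matrix $Y$, the Dyson series gives

$$\|\mathrm e^{X+Y}-\mathrm e^X\|\leq \mathrm e^{\|Y\|}-1, \tag{4.5}$$

whatever the size of $X$. The functions $\partial S_{\rm G}$ and $w$ have bounded, Lipschitz continuous, holomorphic extensions to a neighbourhood of $\mathcal G$ in its complexification. By induction over the steps, the trajectory with complex initial momentum $p+v$ stays within a distance $C|\mathrm{Im}\,v|$ of the one with momentum $p+\mathrm{Re}\,v$, provided $|\mathrm{Im}\,v|$ is small.

The functions $F_{p,U}(v)$ and $f_k(p+v,U)$ are therefore holomorphic and bounded in a strip $|\mathrm{Im}\,v|<c$, uniformly in $p$ and $U$. By Montel's theorem, any sequence of them has a locally uniformly convergent subsequence.

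*(ii) No sequence $F_{p_j,U_j}$ converges locally uniformly to zero.* Suppose there is such a sequence. Write $p_j=g_jX_jg_j^{-1}$, with $g_j\in\mathcal G$ and $X_j$ in the Lie algebra $\mathfrak t$ of a fixed maximal torus. After passing to a subsequence, $g_j\to g$, $U_j\to U$, and each root of $\mathfrak g$, evaluated at $X_j$, either stays bounded or diverges in modulus.

Decompose $X_j=X_j'+X_j''$, where $X_j''$ is the orthogonal projection of $X_j$ to the span of the bounded roots. Then $X_j''$ is bounded. The bounded roots vanish at $X_j'$ and the others still diverge. For large $j$, the elements $X_j'$ thus have a common centralizer $\mathfrak h\supset\mathfrak t$, which is the Lie algebra of a closed connected subgroup $\mathcal H$, and the non-zero eigenvalues of $\mathrm{ad}\,X_j'$ tend to infinity in modulus.

For $\pi\in\mathfrak h$, put

$$v_j(\pi)=g_j(\pi-X_j'')g_j^{-1},\quad\text{so that}\quad p_j+v_j(\pi)=g_j(X_j'+\pi)g_j^{-1}.$$

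Let $\Pi$ be the orthogonal projector to $\mathfrak h$. Along a further subsequence, $\mathrm e^{tX_j'}$ converges to some $h\in\mathcal H$ and, by step (i), the functions

$$\pi\mapsto\Pi\{g_j^{-1}f_k(p_j+v_j(\pi),U_j)g_j\}$$

converge to bounded continuous maps $\bar f_k:\mathfrak h\to\mathfrak h$. Since $X_j'$ commutes with $\mathfrak h$, Lemma A.1 implies

$$\Phi(p_j+v_j(\pi),U_j)\to gh\,\mathrm e^{a_l(\pi+\bar f_l(\pi))}\cdots\mathrm e^{a_1(\pi+\bar f_1(\pi))}g^{-1}U. \tag{4.6}$$

The sequence $v_j(\pi)$ is bounded, and $w$ consequently vanishes at all these limits. By Lemma A.2, they are dense in $g\mathcal Hg^{-1}U$. This set contains a coset of a maximal torus, contradicting the torus condition.

*(iii) Volume estimate.* There are an integer $q\geq1$ and $c>0$ such that every $F_{p,U}$ has a derivative of order at most $q$ whose modulus at $v=0$ is at least $c$. Otherwise one could choose $F_{p_j,U_j}$ with all derivatives up to order $j$ smaller than $1/j$ at the origin. A subsequence would converge to a holomorphic function with vanishing Taylor series, contrary to step (ii).

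By polarization, the derivative may be taken to be of order $k\leq q$ along a single unit vector. Step (i) bounds the derivatives of order $k+1$, so that the lower bound persists, with a smaller $c$, in a ball whose radius $r_0$ does not depend on $p,U$.

If a real function on an interval satisfies $|F^{(k)}|\geq c$ with $k\geq1$, the set where $|F|\leq u$ has length at most $C_k(u/c)^{1/k}$ [15]. For $k=0$ this set is empty when $u<c$. Integration over parallel lines now shows that $\{\pi\mid w(\Phi(\pi,U))\leq u\}$ has volume at most $Cu^{1/q}$ in every ball of radius $r_0$ in $\mathfrak g$. Summing over a regular covering by such balls, weighted with the Gaussian density, gives (4.4) with $\alpha=1/q$. □

### 4.3 Algorithm without accept-reject step

Assume the hypotheses of Theorem 3.2. Set $\theta=0$ for the midpoint form and $\theta=1$ for the endpoint form (terms multiplied by $\theta=0$ are to be omitted). Let $V$ be the new gauge field at which the quark force is evaluated during the cycle, i.e. the midpoint field or $\tilde U$, and let $\phi'$ be the rotated pseudo-fermion field.

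At fixed $s$ and $\eta$,

$$V=\Phi(p+c_2\upsilon,U),\qquad p=c_1\pi-\theta\,\tilde b_0\,\partial S_{\rm pf}(U,\phi'),$$

where $\Phi$ is a map (4.3) with $t=\epsilon/2$ or $t=\epsilon$. By Lemma 4.1, $V\notin\mathcal Z$ almost surely and the process is well defined. With $\beta=\min\{\frac12,\frac14\alpha\}$, the lemma also gives

$$\langle w(V)^{-3\beta}\rangle_\upsilon\leq C, \tag{4.7}$$

where the average is over $\upsilon$ only.

From eq. (2.4),

$$|\tilde\pi|\leq c_1|\pi|+|\upsilon|+C+C|\phi'|^2\{w(V)^{-3/2}+\theta\,w(U)^{-3/2}\}.$$

The function $x^\beta$ is subadditive, and $|\phi'|^{2\beta}w^{-3\beta/2}\leq1+|\phi'|^2+w^{-3\beta}$. Hence

$$\langle|\tilde\pi|^\beta\rangle_\upsilon\leq c_1^\beta|\pi|^\beta+C_0\{1+|\phi'|^2+\theta\,w(U)^{-3\beta}\} \tag{4.8}$$

for some constant $C_0$. Furthermore, $\langle|\phi'|^2\rangle_\eta\leq c_1^2|\phi|^2+C$, and if $\theta=1$ the mean of $w(\tilde U)^{-3\beta}$ is bounded by (4.7). The function

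$$L(s)=|\pi|^\beta+\frac{C_0}{c_1^\beta-c_1^2}\{|\phi|^2+\theta\,w(U)^{-3\beta}\} \tag{4.9}$$

thus satisfies (3.3) with $Q=\hat T$ and $r=c_1^\beta$.

If $\mathcal Z$ is empty, $w$ is bounded from below. Equation (2.4) then directly implies (4.8) for any integrator, with $\theta=0$ and $\beta=\frac12$, and the same conclusion holds.

## 5. Convergence analysis: Minorization

In this section the hypotheses of any one of the three theorems are assumed, and $Q$ stands for the transition probability concerned. Let $\mathcal G_0=\mathcal G$ if the integrator is open and $\mathcal G_0=\mathcal G\setminus\mathcal Z$ otherwise. In all cases $\mathcal Z$ has measure zero.

### 5.1 Linked pairs of gauge fields

Denote by $\Phi_k(\pi,U)$ the gauge field at step $k$ of the integrator when the quark force is left out. A pair $(U,V)$ of gauge fields is called *linked* if $V\notin\mathcal Z$ and if there is a momentum $\pi$ such that

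1. $\Phi_m(\pi,U)=V$,
2. the derivative of $\Phi_m$ with respect to the momentum is invertible at $(\pi,U)$,
3. $\Phi_k(\pi,U)\notin\mathcal Z$ for all $k$ with $\tilde b_k\neq0$.

By the implicit function theorem, the linked pairs form an open subset of $\mathcal G\times\mathcal G$.

**Lemma 5.1:** *For every $U\in\mathcal G_0$, the pair $(U,V)$ is linked for almost all $V$.*

Proof: The maps $\Phi_k(\cdot,U)$ have the form (4.3). By Lemma A.2, their range has full measure if $t_k\neq0$. In particular, condition 1 can be met for almost all $V$. By Sard's theorem, almost all $V$ are also regular values of $\Phi_m(\cdot,U)$.

A smooth map between manifolds of equal dimension takes null sets to null sets. It therefore remains to show that condition 3 holds for almost all $\pi$. This is trivial if $\mathcal Z$ is empty.

Otherwise $w(\Phi_k(\pi,U))$ is analytic in $\pi\in\mathfrak g$. If $t_k\neq0$, this function does not vanish identically, since the range of $\Phi_k(\cdot,U)$ has full measure, and its zeros form a null set. The only remaining case with $\tilde b_k\neq0$ is $k=0$ in the endpoint form, where $\Phi_0=U\notin\mathcal Z$ by the definition of $\mathcal G_0$. □

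For open integrators, the lemma includes the initial fields $U\in\mathcal Z$. This will allow the compactness of $\mathcal G$ to be used even though $\mathcal G\setminus\mathcal Z$ need not be compact.

### 5.2 Lower bounds on the transition probability

The probability that the rotation produces a small pseudo-fermion field is

$$q_\delta(s)=\mathrm{Prob}\{|c_1\phi+c_2D(U)\eta|\leq\delta\}. \tag{5.1}$$

On $\mathcal X$, this event occurs whenever $|c_1\chi+c_2\eta|\leq\delta/\sup_U\|D\|$. Consequently,

$$\inf\{q_\delta(s)\mid s\in\mathcal X,\ |\chi|\leq R\}>0\quad\text{for all }\delta,R>0, \tag{5.2}$$

regardless of the distance of $U$ from $\mathcal Z$.

**Lemma 5.2:** *Let $(\bar U,\bar V)$ be linked. There are $\delta>0$, open neighbourhoods $\mathcal N$ of $\bar U$ and $\mathcal N'$ of $\bar V$, and a compact set $\mathcal K\subset\mathcal X$ with the following property. For every $R$ there is $c>0$ such that*

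$$Q(s,\{s'\in\mathcal K\mid U'\in A\})\geq c\,q_\delta(s)\,\mathrm{vol}(A) \tag{5.3}$$

*for all measurable $A\subset\mathcal N'$ and all states with $U\in\mathcal N$ and $|\pi|\leq R$.*

Proof: Let $\bar\pi$ be a momentum linking the pair. Away from $\mathcal Z$, the quark force is smooth and vanishes at $\phi=0$. By condition 3, the integrator is thus a smooth function of the rotated fields $(\pi',U,\phi')$ near $(\bar\pi,\bar U,0)$. By condition 2, the map $(\pi',U,\phi')\mapsto(\tilde U,U,\phi')$ is a local diffeomorphism at this point.

One can therefore choose $\mathcal N,\mathcal N',\delta$ so that the equation $\tilde U=V$ has a smooth bounded solution $\pi'(V,U,\phi')$ for $V\in\mathcal N'$, $U\in\mathcal N$, $|\phi'|\leq\delta$, whose Jacobian with respect to $V$ is bounded away from zero. Since $\bar V\notin\mathcal Z$, the choice can be made so that the corresponding final states lie in a compact set $\mathcal K\subset\mathcal X$.

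The event $|\phi'|\leq\delta$ has probability $q_\delta(s)$. The rotated momentum is independent of $\phi'$, and its density is bounded from below on bounded sets when $|\pi|\leq R$. Changing variables from $\pi'$ to $V$ gives (5.3) for $\hat T$.

In the case of $T$, the initial value of $H$ is at least $\min S_{\rm G}$ and the final value at most $\max_{\mathcal K}H$. The acceptance probability of these trajectories is hence bounded from below, and only the constant $c$ changes. □

**Lemma 5.3:** *For any compact set $\mathcal C\subset\mathcal G_0$, there are $\delta>0$ and a probability measure $\nu$ such that, for every $R$ and some $c>0$ depending on $R$,*

$$Q^3(s,\cdot)\geq c\,q_\delta(s)\,\nu \tag{5.4}$$

*for all states with $U\in\mathcal C$ and $|\pi|\leq R$.*

Proof: By Lemma 5.1 and Fubini's theorem, there is a field $\bar W$ such that $(V,\bar W)$ is linked for almost all $V$. For each $\bar U\in\mathcal C$ one can then find $\bar V$ such that both $(\bar U,\bar V)$ and $(\bar V,\bar W)$ are linked.

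Apply Lemma 5.2 to the first pair, taking for $A$ a neighbourhood of $\bar V$ contained in the initial neighbourhood of the second pair. Starting near $\bar U$, one cycle leads with probability at least $c\,q_\delta(s)$ to a state in a compact subset of $\mathcal X$ with gauge field in $A$. There $\pi$ and $\chi$ are bounded. In view of (5.2), Lemma 5.2 applies to the second cycle with a positive constant in place of the factor (5.1).

Finitely many of the neighbourhoods of the fields $\bar U$ cover $\mathcal C$. Take the smallest of the associated values of $\delta$, the intersection $\mathcal N_*$ of the neighbourhoods of $\bar W$, and the union $\mathcal K_*$ of the compact sets of final states. None of these depends on $R$, and

$$Q^2(s,\{s'\in\mathcal K_*\mid U'\in A\})\geq c\,q_\delta(s)\,\mathrm{vol}(A),\qquad A\subset\mathcal N_*. \tag{5.5}$$

From any state in $\mathcal K_*$, the third rotation leaves the gauge field unchanged and gives $(\pi,\chi)$ a density that is uniformly bounded from below on $\{E\leq1\}$. The distribution at this stage is thus at least $c\,q_\delta(s)$ times the uniform distribution of $(\pi,\chi,U)$ on $\{E\leq1\}\times\mathcal N_*$. The image of the latter under the rest of the cycle is the required measure $\nu$. □

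### 5.3 Proof of the theorems

The bound (3.3) was established in sect. 4, with Lyapunov function $E$ for $T$ and (4.9) for $\hat T$. It remains to verify (3.4) for any given $R$.

For the exact algorithm in Theorems 3.1 and 3.3, $\mathcal G_0=\mathcal G$ and one may take $\mathcal C=\mathcal G$. Since $\pi$ and $\chi$ are bounded on $\{E\leq R\}$, eqs. (5.2) and (5.4) give (3.4) with $j=3$.

For $\hat T$ in Theorem 3.3, and for the endpoint form in Theorem 3.2, the set $\{L\leq R\}$ is a compact subset of $\mathcal X$. The same argument applies, with $\mathcal C$ its projection to the gauge fields.

For the midpoint form in Theorem 3.2, let $\delta$ be given by Lemma 5.3 with $\mathcal C=\mathcal G$. On $\{L\leq R\}$ the fields $\pi$ and $\phi$ are bounded, but $\chi$ need not be. Choose $n$ so that $c_1^n|\phi|\leq\delta/4$ on this set, and condition on the event that

$$c_2|\eta|\sup_U\|D\|\leq\tfrac14(1-c_1)\delta \tag{5.6}$$

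in each of the first $n$ cycles. This event has a fixed positive probability and is independent of the fields $\upsilon$. It ensures that $\phi$ stays bounded and that $|\phi|\leq\delta/2$ after $n$ cycles.

Since eq. (4.8) holds at fixed $\eta$, the conditional mean of $|\pi|^\beta$ after $n$ cycles is uniformly bounded. With conditional probability at least $\frac12$, the momentum is then below a fixed $R'$. Finally, $q_\delta$ is bounded from below on all states with $|\phi|\leq\delta/2$. Lemma 5.3 thus gives (3.4) with $j=n+3$.

All three theorems now follow from subsect. 3.3. □

### 5.4 Remarks

The constants in the theorems depend on the lattice and on $\epsilon$, and no uniformity in either is claimed.

If $\mathcal Z$ is not empty, two cases are not covered. One is the exact algorithm with an integrator that is not open. The quark force may then be evaluated at the initial field, where a small $\phi$ does not imply a small force uniformly in $U$. The other is the inexact algorithm with several new quark-force evaluations per cycle, for which step (i) in the proof of Lemma 4.1 fails.

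## 6. Wilson quarks

Consider a four-dimensional periodic lattice, with quark fields that are periodic in space and periodic or antiperiodic in time. The Wilson–Dirac operator is

$$D=4+m_0-\sum_{\mu=0}^3\{P^-_\mu\tau_\mu+P^+_\mu\tau_\mu^\dagger\},\qquad P_\mu^\pm=\tfrac12(1\pm\gamma_\mu), \tag{6.1}$$

where $(\tau_\mu\psi)(x)=U(x,\mu)\psi(x+\hat\mu)$.

### 6.1 Zero modes

For $N\geq2$, the set $\mathcal Z$ is non-empty whenever $-4\leq m_0\leq0$. To see this, let $U(x,k)=\mathrm e^{i\omega\sigma_k}$, $k=1,2$, act on the first two colours, and set the other link variables to unity. An antiperiodic boundary sign can be cancelled on these colours by setting the time-like links at the boundary to $\mathrm{diag}(-1,-1,1,\ldots,1)$. On constant quark fields with these colours,

$$D=m_0+2(1-\cos\omega)+i\sin\omega\,(\gamma_1\sigma_1+\gamma_2\sigma_2). \tag{6.2}$$

The matrices $\gamma_1\sigma_1$ and $\gamma_2\sigma_2$ commute, square to one and have a traceless product. Their sum therefore has a kernel, and $\omega$ can be chosen so that $D$ vanishes on it.

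On the other hand, $\det D$ never vanishes identically. For constant diagonal link variables with generic phases, $D$ reduces to free Wilson operators with shifted momenta $p$. These satisfy $D^\dagger D\geq\sum_\mu\sin^2p_\mu>0$. The clover term vanishes on such fields. Theorem 3.1 thus applies at all masses, with or without clover term, for any analytic gauge action and open integrator.

### 6.2 Torus condition

**Lemma 6.1:** *For gauge group U($N$), the operator (6.1) satisfies the torus condition at all $m_0$.*

Proof: Multiply all link variables in the directions 0 and 1 by a phase $\zeta$. This is multiplication by a central element of $\mathcal G$, which belongs to every maximal torus. The determinant becomes a Laurent polynomial in $\zeta$, in which the coefficient of $\zeta^d$ is $\det(-P_0^-\tau_0-P_1^-\tau_1)$.

Since $\gamma_0$ and $\gamma_1$ have no common eigenvector, $(P_0^-\tau_0+P_1^-\tau_1)\psi=0$ forces both terms to vanish. Then $P_0^-\psi=P_1^-\psi=0$ and, for the same reason, $\psi=0$. The polynomial is therefore non-zero and cannot vanish on the whole unit circle. □

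**Lemma 6.2:** *For gauge group SU(3) and lattices with even sides, the operator (6.1) satisfies the torus condition if $m_0\geq-0.4$.*

Proof: It suffices to find, for any $U$, a field $z$ with values in the centre $\mathbb Z_3$ such that $D(zU)$ is invertible. The field is chosen at random, in the spirit of the random signings of graphs in ref. [16].

The links $(x,\mu)$ with even $x_\mu$ form disjoint hypercubes of 16 points, and so do those with odd $x_\mu$. Accordingly,

$$\tfrac12(D+D^\dagger)=4+m_0-\tfrac12(M_{\rm e}+M_{\rm o}). \tag{6.3}$$

Here $M_{\rm e}$ and $M_{\rm o}$ act trivially on the Dirac indices and are direct sums of hermitian $48\times48$ hopping matrices $M$, one per hypercube. Different hypercubes share no links. It is thus enough to achieve $\|M\|<3.6$ on a single hypercube, for (6.3) is then positive definite.

The hypercube is bipartite, so that the spectrum of $M$ is symmetric and $2\|M\|^{12}\leq\mathrm{tr}\,M^{12}$. The trace is a sum over closed walks of length 12, each contributing at most 3 in modulus. Averaging over independent uniform $z(x,\mu)$ removes all walks except those whose net number of passages through every link is divisible by 3. There are two kinds of such walks from a given point.

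The first kind contracts to a point by removal of backtracking steps. These walks correspond to the closed walks on the tree with coordination number 4. On the tree, the numbers of six-step walks ending at distances $0,2,4,6$ are $232,1164,1728,972$, and there are $1,12,108,972$ points at these distances. The number of closed walks of length 12 is therefore

$$232^2+\frac{1164^2}{12}+\frac{1728^2}{108}+972=195352. \tag{6.4}$$

Any other walk reduces cyclically to a non-empty closed walk without backtracking. The reduced walk passes at least twice through each of its links and thus uses at most six links. If these did not form a simple loop, they would form a bipartite graph with more links than points, which can only be the complete bipartite graph on $2+3$ points. This is impossible, as two points of a hypercube have at most two common neighbours. The walk must hence wind three times around a plaquette, and there are 12 such walks from a given point.

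For some $z$ it follows that

$$\|M\|^{12}\leq\tfrac12\cdot48\cdot195364=4688736<3.6^{12}, \tag{6.5}$$

which proves the lemma. □

For SU(3), Theorem 3.2 thus applies throughout the interval $-0.4\leq m_0\leq0$, where zero modes are present on every lattice. The interval does not depend on the lattice size and contains the value $m_0=0$ approached in the continuum limit. Whether the torus condition holds for SU(3) at more negative masses, or with a clover term, is not settled here.

## Appendix A

In this appendix, $\mathcal H$ is any closed connected subgroup of $\mathcal G$, possibly $\mathcal G$ itself, and $\mathfrak h$ is its Lie algebra.

### A.1 Exponential map at large momenta

**Lemma A.1:** *Let $X_0\in\mathfrak h$ be such that the non-zero eigenvalues of $\mathrm{ad}\,X_0$ on $\mathfrak h$ have modulus at least $\Delta\geq1$, and let $\Pi$ be the orthogonal projector to its kernel. Then*

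$$\mathrm e^{a(X_0+f)}=\mathrm e^{aX_0}\mathrm e^{a\Pi f}+\mathrm O(1/\Delta), \tag{A.1}$$

*uniformly in $X_0$ and for $a\in\mathbb R$ and $f\in\mathfrak h$ in bounded sets.*

Proof: Since $\mathrm{ad}\,X_0$ is antisymmetric, there is $Y\in\mathfrak h$ with $[X_0,Y]=f-\Pi f$ and $|Y|\leq|f|/\Delta$. In the commutator expansion of $\mathrm e^Y(X_0+f)\mathrm e^{-Y}$, all terms other than $X_0+f+[Y,X_0]$ contain at least one commutator of $Y$ with the bounded elements $f$ or $[Y,X_0]$. Hence

$$\mathrm e^Y(X_0+f)\mathrm e^{-Y}=X_0+\Pi f+\mathrm O(1/\Delta). \tag{A.2}$$

Exponentiation, the bound (4.5) and $\mathrm e^Y=1+\mathrm O(1/\Delta)$ give (A.1), because $X_0$ and $\Pi f$ commute. □

### A.2 Range of products of exponentials

**Lemma A.2:** *Let $f_1,\ldots,f_l:\mathfrak h\to\mathfrak h$ be bounded and continuous, and let $a_1,\ldots,a_l$ be real numbers with sum $t\neq0$. Then almost every element of $\mathcal H$ is a value of*

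$$\Psi(\pi)=\mathrm e^{a_l(\pi+f_l(\pi))}\cdots\mathrm e^{a_1(\pi+f_1(\pi))},\qquad\pi\in\mathfrak h. \tag{A.3}$$

Proof: Almost every $W\in\mathcal H$ is regular, i.e. its centralizer in $\mathfrak h$ is the Lie algebra $\mathfrak t$ of a maximal torus containing $W$. Fix such a $W$ and let $\mathfrak m$ be the orthogonal complement of $\mathfrak t$. The map

$$\Gamma(\xi,y)=\mathrm e^\xi\mathrm e^yW\mathrm e^{-\xi},\qquad\xi\in\mathfrak m,\ y\in\mathfrak t, \tag{A.4}$$

has the invertible differential $(\xi,y)\mapsto(y+\xi-W\xi W^{-1})W$ at the origin. For some $r>0$, it is thus a diffeomorphism from a neighbourhood of $\{|\xi|\leq2r,\ |y|\leq2r\}$ onto an open subset of $\mathcal H$.

Choose $X_0\in\mathfrak t$ with $\mathrm e^{tX_0}=W$. The lattice $\{X\in\mathfrak t\mid\mathrm e^{tX}=1\}$ contains a point at which no root vanishes. By adding a large multiple of this point to $X_0$, all roots can be made larger in modulus than any given $\Delta$. Lemma A.1 then applies, with $\Pi$ the projector to $\mathfrak t$.

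Let $B=\sum_k|a_k|\sup|f_k|$ and consider the momenta $\pi=\mathrm e^\xi(X_0+X)\mathrm e^{-\xi}$, where $(\xi,X)$ ranges over the compact convex set

$$\mathcal D=\{(\xi,X)\in\mathfrak m\times\mathfrak t\mid|\xi|\leq r,\ |X|\leq(B+r)/|t|\}. \tag{A.5}$$

Application of Lemma A.1 to each factor in (A.3) gives, uniformly on $\mathcal D$,

$$\Psi(\pi)=\Gamma(\xi,y)+\mathrm O(1/\Delta),\qquad y=tX+b,\qquad b=\sum_ka_k\Pi\{\mathrm e^{-\xi}f_k(\pi)\mathrm e^\xi\}. \tag{A.6}$$

The function $b(\xi,X)$ is continuous and satisfies $|b|\leq B$.

Let $\mathcal D_0$ be the closed subset of $\mathcal D$ on which $|y|\leq r$. If $\Delta$ is sufficiently large, there are continuous functions $e_1,e_2$ on $\mathcal D_0$, with values in the balls of radius $r$ in $\mathfrak m$ and $\mathfrak t$, such that

$$\Psi(\pi)=\Gamma(\xi+e_1,y+e_2). \tag{A.7}$$

By Tietze's theorem, they extend continuously to $\mathcal D$ with values in the same balls. The map

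$$(\xi,X)\mapsto\big(-e_1,\,-(b+e_2)/t\big) \tag{A.8}$$

takes $\mathcal D$ to itself and has a fixed point by Brouwer's theorem. At this point $\xi+e_1=0$ and $y+e_2=0$. In particular $|y|\leq r$, so that the point lies in $\mathcal D_0$, and eq. (A.7) gives $\Psi(\pi)=\Gamma(0,0)=W$. □
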